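\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\Id}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
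\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\argmin}{argmin}

\title[Linearization of traction problems]{A short proof of strong convergence in the linearization of traction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maddalena, Percivale and Tomarelli showed that the rescaled Green--Saint Venant energies of a body under an equilibrated and compatible load have, along a subsequence, a minimizing sequence that converges to a solution of the linear traction problem, weakly in $H^1$ and strongly in $W^{1,q}$ for $q<2$. We give a short proof that relies only on textbook linear analysis. The rigidity estimate it needs is derived from a pointwise bound for harmonic maps, and the passage to the limit consists in completing a square. The proof gives strong $H^1$ convergence, with no extraction of subsequences.
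\end{abstract}

\maketitle
\tableofcontents

\noindent{\bf AMS Classification Numbers (2020):} 49J45, 74B15, 74B20.

\section{Introduction}

This note concerns the behavior as $h\to0_+$ of the functionals
\begin{equation}\label{Fh}
\F_h(\vv):=h^{-2}\int_\Omega\mathcal W(\Id+h\nabla\vv)\,d\xx-\LL(\vv),\qquad \vv\in H^1(\Omega;\R^N).
\end{equation}
Throughout, $N=2,3$, the set $\Omega\subset\R^N$ is bounded, open, connected and Lipschitz, and $\mathcal W$ is the Green--Saint Venant density with moduli $\lambda,\mu>0$:
\begin{equation}\label{GSV}
\mathcal W(\bF):=\begin{cases}
\mu|\bF^T\bF-\Id|^2+\frac\lambda2|\Tr(\bF^T\bF-\Id)|^2&\text{if }\det\bF>0,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
The work of the forces $\mathbf f\in L^2(\partial\Omega;\R^N)$ and $\mathbf g\in L^2(\Omega;\R^N)$ is
\[
\LL(\vv):=\int_{\partial\Omega}\mathbf f\cdot\vv\,d\mathcal H^{N-1}+\int_\Omega\mathbf g\cdot\vv\,d\xx .
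\]
Write $\E(\vv):=\sym\nabla\vv$. The load is called \emph{equilibrated} if
\begin{equation}\label{equi}
\LL(\vv)=0\qquad\text{whenever }\E(\vv)\equiv\mathbf 0,
\end{equation}
and \emph{compatible} if
\begin{equation}\label{comp}
\LL(\bW^2\xx)<0\qquad\text{for every skew-symmetric matrix }\bW\ne\mathbf 0.
\end{equation}
The corresponding energy of linear elasticity is
\[
\En(\vv):=\int_\Omega\V_0(\E(\vv))\,d\xx-\LL(\vv),\qquad \V_0(\bB):=4\mu|\bB|^2+2\lambda|\Tr\bB|^2 .
\]
Given $h_j\to0_+$, we call $\vv_j$ a \emph{minimizing sequence} if $\F_{h_j}(\vv_j)-\inf\F_{h_j}\to0$.

Under \eqref{equi} and \eqref{comp}, Theorem 4.1 of Maddalena, Percivale and Tomarelli \cite{MPT} states that, along a subsequence of $h_j$, there is a minimizing sequence converging to a minimizer of $\En$, weakly in $H^1$ and strongly in $W^{1,q}$ for $1\le q<2$. Our aim is a simple and complete proof of this theorem.

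\medskip
Linear elasticity was obtained as a $\Gamma$-limit, under Dirichlet conditions, by Dal Maso, Negri and Percivale \cite{DNP}. The proof in \cite{MPT} combines a strong convergence criterion from that paper with the variational limit of pure traction problems found in \cite{gap}. Later Maor and Mora \cite{MM} and Mainini and Percivale \cite{MP} treated more general loads. The simplest approach known to us is that of \cite{MM}: one measures the displacement from the nearest rigid motion, proves compactness and $\Gamma$-convergence, and deduces the convergence of minimizers.

All these arguments take as an input the rigidity theorem of Friesecke, James and M\"uller \cite{FJM}, which carries much of the difficulty. Its proof, both in \cite{FJM} and in the recent exposition \cite{Conti}, uses a Lipschitz truncation, a local estimate on cubes, and a Whitney covering. Another proof is given in \cite{CDM26}, where Hessian bounds for harmonic approximations are combined with truncation, singular integrals and a compactness argument.

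\medskip
The present proof assumes none of these results. It uses no truncation, Whitney covering or singular integral, and no $\Gamma$-limit or semicontinuity theorem. Its prerequisites are the inequalities of Poincar\'e and Korn in $L^2$, Piola's identity, and basic facts on Sobolev spaces and harmonic functions.

In Section \ref{sec:rig} we prove the form of the rigidity estimate that is needed here. Several ideas are taken from \cite{FJM}: the harmonic replacement through Piola's identity, the use of $\Delta|\nabla\zz|^2=2|\nabla^2\zz|^2$ to get a square-root bound that is then improved, and the weighted Poincar\'e inequality. They are arranged as in the proof of Korn's inequality by Kondratiev and Oleinik \cite{KO}; see also \cite[Section 2]{Conti}. The simplification comes from two observations. First, if $\bG$ is the gradient of a harmonic map, then
\[
\bG^T\bG-\Id-(\bG-\bG(\mathbf 0))^T(\bG-\bG(\mathbf 0))
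\]
is again harmonic. This turns the square-root bound at once into a linear pointwise bound, which can be integrated over $\Omega$. Second, for $N\le3$ the energy controls the cofactor matrix in $L^2$, so a single harmonic replacement on the whole of $\Omega$ suffices.

In Section \ref{sec:pre} we bound $\F_h$ from below. The splitting of a displacement into a rotation and a remainder, and the resulting a priori estimate, follow \cite{MM}. We then express the load through the stress of the linear solution and complete the square, so that no limit displacement has to be identified.

In Section \ref{sec:main} we conclude that any sufficiently slow smooth approximation of the linear solution is a minimizing sequence. This is Theorem \ref{main}, which contains \cite[Theorem 4.1]{MPT}. The rest of that section consists of complements that the theorem does not need. In particular, \emph{every} minimizing sequence converges strongly in $H^1$ modulo infinitesimal rigid displacements. For Dirichlet problems, strong convergence in the energy space is known from \cite{ADD}, where it rests on rigidity with mixed growth (see \cite{CDM14}).

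\section{Rigidity properties of deformations}\label{sec:rig}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $B_r(\xx)$ for open balls, with $B_r:=B_r(\mathbf 0)$. In this section the constants $C$ depend only on $\Omega$. We set
\[
\delta(\xx):=\dist(\xx,\partial\Omega),\qquad \dd(\bF):=\dist(\bF,SO(N)),\qquad \rho(\bF):=\dd(\bF)+\dd(\bF)^2 .
\]
If $\det\bF>0$ and $s_i$ are the singular values of $\bF$, the polar decomposition gives $\dd(\bF)^2\le\sum_i(s_i-1)^2$. Both $|s_i-1|$ and $(s_i-1)^2$ are at most $|s_i^2-1|$, hence
\begin{equation}\label{rho}
\rho(\bF)\le3\,|\bF^T\bF-\Id|\qquad\text{if }\det\bF>0 .
\end{equation}

\begin{lemma}\label{harm}
If $\zz$ is an $\R^N$-valued harmonic map in a neighborhood of $\overline{B_r(\xx)}$, then
\[
r^2|\nabla^2\zz(\xx)|^2\le C\,r^{-N}\int_{B_r(\xx)}\dd(\nabla\zz)^2 .
\]
\end{lemma}

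\begin{proof}
By scaling we may take $B_r(\xx)=B_1$. Set $\bG:=\nabla\zz$, $\bA:=\bG(\mathbf 0)$ and $\eta:=\|\dd(\bG)\|_{L^2(B_1)}$. We must show that $|\nabla\bG(\mathbf 0)|\le C\eta$. Every harmonic function $\varphi$ satisfies
\begin{equation}\label{interior}
|\varphi(\mathbf 0)|+|\nabla\varphi(\mathbf 0)|\le C\int_{B_{1/2}}|\varphi| .
\end{equation}
In particular $|\nabla\bG(\mathbf 0)|\le C(1+\eta)$, so we may assume $\eta\le\eta_0$ for a small constant $\eta_0=\eta_0(N)\le1$.

The field $\bS:=\bG^T\bG-\Id$ satisfies $|\bS|\le2\dd(\bG)+\dd(\bG)^2$, hence $\int_{B_1}|\bS|\le C\eta$. Since $\bA$ is the mean of $\bG$ on $B_{1/2}$, Poincar\'e's inequality and the identity $\Delta\Tr\bS=2|\nabla\bG|^2$, tested with a cutoff function, give
\[
\int_{B_{1/2}}|\bG-\bA|^2\le C\int_{B_{1/2}}|\nabla\bG|^2\le C\int_{B_1}|\bS|\le C\eta .
\]
Now consider
\[
\bH:=\bS-(\bG-\bA)^T(\bG-\bA)=\bA^T\bG+\bG^T\bA-\bA^T\bA-\Id .
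\]
The first expression shows that $\int_{B_{1/2}}|\bH|\le C\eta$, and the second that $\bH$ is harmonic. By \eqref{interior},
\[
|\bH(\mathbf 0)|+|\nabla\bH(\mathbf 0)|\le C\eta .
\]
As $\bH(\mathbf 0)=\bA^T\bA-\Id$, for $\eta_0$ small $\bA$ is invertible and $|\bA^{-1}|\le C$. Finally, $\bH$ differs from $2\E(\bA^T\zz)$ by a constant, so
\[
2\,\partial_j\partial_k(\bA^T\zz)_i=\partial_jH_{ik}+\partial_kH_{ij}-\partial_iH_{jk}.
\]
Evaluating at the origin gives $|\nabla^2\zz(\mathbf 0)|\le C\eta$.
\end{proof}

The next lemma is the classical weighted Poincar\'e inequality \cite{Necas,BS}. We recall the usual proof.

\begin{lemma}\label{poinc}
For every $\varphi\in C^1(\Omega)$ there is $b\in\R$ such that $\|\varphi-b\|\le C\|\delta\nabla\varphi\|$.
\end{lemma}

\begin{proof}
If $\psi\in C^1((0,a])$ and $\psi(a)=0$, integration by parts gives $\int_s^a\psi^2\,dt\le-2\int_s^at\psi\psi'\,dt$ for $0<s<a$. Hardy's inequality $\int_0^a\psi^2\,dt\le4\int_0^a|t\psi'|^2\,dt$ follows. Cover $\partial\Omega$ by finitely many cylinders in which $\Omega$ lies above a Lipschitz graph and the height $t$ over the graph is at most $C\delta$. On each vertical segment apply Hardy's inequality to $\chi(t)(\varphi-b)$, where $\chi$ is a cutoff equal to $1$ near $t=0$. We obtain
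\[
\|\varphi-b\|\le C\|\delta\nabla\varphi\|+C\|\varphi-b\|_{L^2(\Omega')}
\]
for a fixed smooth connected open set $\Omega'\Subset\Omega$. Let $b$ be the mean of $\varphi$ on $\Omega'$ and use Poincar\'e's inequality there.
\end{proof}

\begin{proposition}\label{rig}
For every $\yy\in H^1(\Omega;\R^N)$ there is $\bQ\in SO(N)$ such that
\[
\|\nabla\yy-\bQ\|\le C\|\rho(\nabla\yy)\| .
\]
\end{proposition}

\begin{proof}
Assume $\eps:=\|\rho(\nabla\yy)\|<\infty$. The map $\bF\mapsto\bF-\cof\bF$ is a polynomial of degree at most two that vanishes on $SO(N)$, so $|\bF-\cof\bF|\le C\rho(\bF)$. Thus $\cof\nabla\yy\in L^2$. This field is divergence free by Piola's identity, which extends to $H^1$ by density because $N\le3$.

Let $\zz$ be the harmonic map with $\yy-\zz\in H^1_0(\Omega;\R^N)$. Both $\nabla\zz$ and $\cof\nabla\yy$ are orthogonal to $\nabla(\yy-\zz)$ in $L^2$, hence
\[
\|\nabla(\yy-\zz)\|^2=\int_\Omega(\nabla\yy-\cof\nabla\yy)\cdot\nabla(\yy-\zz)\,d\xx\le C\eps\,\|\nabla(\yy-\zz)\| .
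\]
Therefore $\|\nabla\yy-\nabla\zz\|\le C\eps$ and $\|\dd(\nabla\zz)\|\le C\eps$.

Apply Lemma \ref{harm} with $r=\delta(\xx)/2$ and integrate in $\xx$. If $|\xi-\xx|<\delta(\xx)/2$, then $|\xi-\xx|<\delta(\xi)<2\delta(\xx)$. So Fubini's theorem gives
\[
\|\delta\nabla^2\zz\|^2\le C\int_\Omega\dd(\nabla\zz(\xi))^2\,\frac{|B_{\delta(\xi)}(\xi)|}{\delta(\xi)^N}\,d\xi\le C\eps^2 .
\]
By Lemma \ref{poinc} there is a constant matrix $\bA$ with $\|\nabla\zz-\bA\|\le C\eps$, and so $\|\nabla\yy-\bA\|\le C\eps$. From $\dd(\bA)\le\dd(\nabla\yy)+|\nabla\yy-\bA|$ we get $\dd(\bA)\le C\eps$. Take for $\bQ$ a rotation nearest to $\bA$.
\end{proof}

\section{Preliminary energy estimates}\label{sec:pre}

From now on we assume \eqref{equi} and \eqref{comp}, and constants may also depend on $\lambda,\mu,\mathbf f,\mathbf g$. Setting $\bD_h(\vv):=\E(\vv)+\frac h2\nabla\vv^T\nabla\vv$, we have $(\Id+h\nabla\vv)^T(\Id+h\nabla\vv)-\Id=2h\bD_h(\vv)$, hence
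\begin{equation}\label{FD}
\F_h(\vv)=\int_\Omega\V_0(\bD_h(\vv))\,d\xx-\LL(\vv)\qquad\text{if }\det(\Id+h\nabla\vv)>0\text{ a.e.}
\end{equation}

Let $\PP$ be the orthogonal projection onto the infinitesimal rigid displacements. By \eqref{equi} and Korn's inequality $\|\vv-\PP\vv\|_{H^1}\le C\|\E(\vv)\|$, the quadratic functional $\En$ has exactly one minimizer $\ww_0$ with $\PP\ww_0=\mathbf 0$. Its stress $\bT:=D\V_0(\E(\ww_0))$ is a symmetric $L^2$ field, and the Euler equation reads
\begin{equation}\label{euler}
\LL(\vv)=\int_\Omega\bT\cdot\nabla\vv\,d\xx\qquad\forall\,\vv\in H^1(\Omega;\R^N).
\end{equation}
In particular $\En(\ww_0)=-\int_\Omega\V_0(\E(\ww_0))\,d\xx$. Completing the square, we find for every matrix field $\bB\in L^2$
\begin{equation}\label{square}
\int_\Omega\big(\V_0(\bB)-\bT\cdot\bB\big)\,d\xx=\En(\ww_0)+\int_\Omega\V_0\big(\bB-\E(\ww_0)\big)\,d\xx .
\end{equation}

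Compatibility is used only through the following consequence: there is $\kappa>0$ such that
\begin{equation}\label{kappa}
\LL\big((\bQ-\Id)\xx\big)\le-\kappa|\bQ-\Id|^2\qquad\forall\,\bQ\in SO(N).
\end{equation}
Indeed, $\bQ$ rotates a plane by some angle $\theta$ and fixes its orthogonal complement. If $\mathbf a,\mathbf b$ is an orthonormal basis of that plane, then $\sym(\bQ-\Id)=\bW^2$ with $\bW=\sqrt{1-\cos\theta}\,(\mathbf a\otimes\mathbf b-\mathbf b\otimes\mathbf a)$, and $|\bQ-\Id|^2=2|\bW|^2$. By \eqref{equi} the left side of \eqref{kappa} equals $\LL(\bW^2\xx)$, which by \eqref{comp} is a negative definite quadratic form in $\bW$.

Suppose now that $\F_h(\vv)<\infty$. Let $\bQ$ be the rotation given by Proposition \ref{rig} for $\yy=\xx+h\vv$, and define $\uu$ by $\yy=\bQ(\xx+h\uu)$. Then, using \eqref{rho} for the inequality,
\begin{equation}\label{split}
\vv=h^{-1}(\bQ-\Id)\xx+\bQ\uu,\qquad \bD:=\bD_h(\vv)=\bD_h(\uu),\qquad\|\nabla\uu\|\le C\|\bD\| .
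\end{equation}
For sequences $h_j,\vv_j$ we denote these objects by $\bQ_j,\uu_j,\bD_j$.

\begin{lemma}\label{lower}
The functionals $\F_h$ are bounded below uniformly in $h$. If $h_j\to0_+$ and $\sup_j\F_{h_j}(\vv_j)<\infty$, then $\nabla\uu_j$ is bounded in $L^2$ and
\begin{equation}\label{key}
\F_{h_j}(\vv_j)\ge\En(\ww_0)+4\mu\|\bD_j-\E(\ww_0)\|^2+\frac\kappa{h_j}|\bQ_j-\Id|^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
If $\F_h(\vv)<\infty$, then \eqref{FD}, \eqref{euler}, \eqref{kappa} and \eqref{split} give
\begin{equation}\label{apriori}
\F_h(\vv)\ge\int_\Omega\big(\V_0(\bD)-\bT\cdot\bQ\nabla\uu\big)\,d\xx+\frac\kappa h|\bQ-\Id|^2 .
\end{equation}
The integral is at least $4\mu\|\bD\|^2-C\|\bD\|$. This proves the uniform lower bound. It also shows that, along the given sequence, $\bD_j$ and $\nabla\uu_j$ are bounded in $L^2$ and $\bQ_j\to\Id$.

The difference $\bD_j-\E(\uu_j)=\frac{h_j}2\nabla\uu_j^T\nabla\uu_j$ is then bounded in $L^2$ and tends to zero in $L^1$, so it tends to zero weakly in $L^2$. Since $\bT$ is symmetric,
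\[
\int_\Omega\bT\cdot\bQ_j\nabla\uu_j\,d\xx=\int_\Omega\bT\cdot\E(\uu_j)\,d\xx+o(1)=\int_\Omega\bT\cdot\bD_j\,d\xx+o(1).
\]
Insert this in \eqref{apriori} and apply \eqref{square} with $\bB=\bD_j$.
\end{proof}

\section{Strong $H^1$ convergence of minimizing sequences}\label{sec:main}

\begin{theorem}\label{main}
Let $\mathcal W$ be given by \eqref{GSV}, assume \eqref{equi} and \eqref{comp}, and let $h_j\to0_+$. Then $\inf\F_{h_j}\to\min\En$, and there is a minimizing sequence $\ww_j$ that converges to $\ww_0\in\argmin\En$ strongly in $H^1(\Omega;\R^N)$. In particular it converges weakly in $H^1$ and strongly in $W^{1,q}$ for $1\le q<2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lower} we have $-C\le\inf\F_{h_j}\le\F_{h_j}(\mathbf 0)=0$. So there are minimizing sequences with bounded energy, and \eqref{key} gives
\[
\liminf_{j\to\infty}\,\big(\inf\F_{h_j}\big)\ge\En(\ww_0).
\]
Choose $\ww_j\in C^\infty(\overline\Omega;\R^N)$ with $\ww_j\to\ww_0$ in $H^1$. By repeating each term sufficiently many times we may arrange that
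\begin{equation}\label{slow}
h_j\|\nabla\ww_j\|_{L^\infty}^2\to0 .
\end{equation}
Then $\det(\Id+h_j\nabla\ww_j)>0$ for large $j$, and $\bD_{h_j}(\ww_j)\to\E(\ww_0)$ in $L^2$. By \eqref{FD}, $\F_{h_j}(\ww_j)\to\En(\ww_0)$. Hence $\inf\F_{h_j}\to\En(\ww_0)$ and $\ww_j$ is a minimizing sequence.
\end{proof}

A second application of Proposition \ref{rig} describes all the other minimizing sequences.

\begin{proposition}\label{every}
Under the assumptions of Theorem \ref{main}, let $\vv_j$ be any minimizing sequence. Then $\hat\vv_j:=\vv_j-\PP\vv_j\to\ww_0$ strongly in $H^1(\Omega;\R^N)$. Moreover, $\hat\vv_j$ is itself a minimizing sequence if and only if $\det(\Id+h_j\nabla\hat\vv_j)>0$ a.e.\ for all large $j$.
\end{proposition}

\begin{proof}
By Theorem \ref{main} and \eqref{key}, $\bD_j\to\E(\ww_0)$ in $L^2$ and $|\bQ_j-\Id|^2=o(h_j)$. With $\ww_j$ as in \eqref{slow}, set
\[
\varphi_j:=\uu_j-\ww_j,\qquad\psi_j:=h_j^{-1}\rho(\Id+h_j\nabla\varphi_j).
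\]
Then $\nabla\varphi_j$ is bounded in $L^2$ and $\E(\varphi_j)\to\mathbf 0$ in $L^1$. Comparing $\Id+\bM$ with the rotations $\exp(\bM-\sym\bM)$ and $\Id$ gives $\rho(\Id+\bM)\le|\sym\bM|+2|\bM|^2$ for every matrix $\bM$. Hence $\psi_j\to0$ in $L^1$. Since $\dd$ is $1$-Lipschitz and $h_j|\nabla\ww_j|\le1$ for large $j$, \eqref{rho} also gives $\psi_j\le C(|\bD_j|+|\nabla\ww_j|)$. The right side converges in $L^2$, so $\psi_j\to0$ in $L^2$ by Vitali's theorem.

Proposition \ref{rig}, applied to $\xx+h_j\varphi_j$, now provides constant matrices $\bM_j$ with $\|\nabla\varphi_j-\bM_j\|\to0$. As $\E(\varphi_j)\to\mathbf 0$ in $L^1$, we have $\sym\bM_j\to\mathbf 0$, and therefore $\E(\uu_j)\to\E(\ww_0)$ in $L^2$. By \eqref{split},
\[
\E(\vv_j)-\E(\uu_j)=\sym\big((\bQ_j-\Id)\nabla\uu_j\big)-\frac1{2h_j}(\bQ_j-\Id)^T(\bQ_j-\Id)\to\mathbf 0\quad\text{in }L^2,
\]
and Korn's inequality gives $\hat\vv_j\to\ww_0$ in $H^1$.

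Finally, $h_j|\nabla\uu_j|^2=2\Tr(\bD_j-\E(\uu_j))\to0$ in $L^2$, and $\nabla\hat\vv_j-\bQ_j\nabla\uu_j$ is a bounded sequence of constant matrices. Hence $\bD_{h_j}(\hat\vv_j)\to\E(\ww_0)$ in $L^2$, and the last assertion follows from \eqref{GSV} and \eqref{FD}.
\end{proof}

The argument in \cite{MPT} takes $\hat\vv_j$ as the required minimizing sequence. The next example shows that the determinant condition can fail for this choice. This does not affect the statement of \cite[Theorem 4.1]{MPT}.

\begin{example}
Let $\mathbf 0\in\Omega$, $\mathbf g=\mathbf 0$, and let $\mathbf f$ be the outer unit normal. Then \eqref{equi} and \eqref{comp} hold, and $\nabla\ww_0=(8\mu+4N\lambda)^{-1}\Id$. Put $\bW:=\mathbf e_1\otimes\mathbf e_2-\mathbf e_2\otimes\mathbf e_1$ and $\vv:=\ww_0+\bW\xx$, so that $\F_h(\vv)\to\min\En$. Let $\mathbf J$ be $\diag(1,-1)$ if $N=2$ and $\diag(1,-1,1)$ if $N=3$.

Fix $h$. The matrices $\bM:=\Id+h\nabla\vv$ and $\mathbf K:=h\bW+\frac h2\mathbf J$ have positive determinant. So there is a smooth diffeomorphism $\Phi$ of $\R^N$, equal to the identity outside a ball, with $\nabla\Phi(\mathbf 0)=\bM^{-1}\mathbf K$: write this matrix as a product of two exponentials by polar decomposition, cut off the two linear vector fields, and compose their flows. The displacements
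\[
\vv^r(\xx):=\vv(\xx)+h^{-1}\bM\big(r\Phi(\xx/r)-\xx\big)
\]
satisfy $\Id+h\nabla\vv^r=\bM\nabla\Phi(\xx/r)$ and converge to $\vv$ in $W^{1,4}$ as $r\to0$. Thus $\F_h(\vv^r)\to\F_h(\vv)$, while $\Id+h\nabla(\vv^r-\PP\vv^r)(\mathbf 0)\to\frac h2\mathbf J$, which has negative determinant. Taking $r$ small enough for each $h=h_j$, we obtain a minimizing sequence with $\F_{h_j}(\hat\vv_j)=+\infty$ for all $j$.
\end{example}

\begin{remark}
The proof of Theorem \ref{main} extends to the general energies of \cite[Section 3]{MPT}. Let the density be measurable, equal to $\V(\xx,\frac12(\bF^T\bF-\Id))$ if $\det\bF>0$ and to $+\infty$ otherwise. Assume that, uniformly in $\xx$, $\V(\xx,\bB)\ge c|\bB|^2$ with $c>0$, and $\V(\xx,\bB)\le C|\bB|^2$ for small $\bB$. Assume also that $\V(\xx,\bB)=\V_0(\xx,\bB)+o(|\bB|^2)$ for a.e.\ $\xx$, with $\V_0(\xx,\cdot)$ quadratic.

The a priori bounds are unchanged, and $\F_{h_j}(\ww_j)\to\En(\ww_0)$ by Vitali's theorem. In the lower bound, \eqref{square} is replaced by Fatou's lemma for the functions $h_j^{-2}\V(\xx,h_j\bD_j)-\bT\cdot\bD_j\ge-|\bT|^2/(4c)$. Their lower limit at a.e.\ $\xx$ is at least
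\[
\min_{\bB=\bB^T}\big(\V_0(\xx,\bB)-\bT(\xx)\cdot\bB\big)=-\V_0\big(\xx,\E(\ww_0)(\xx)\big),
\]
by the expansion of $\V$ along subsequences where $\bD_j(\xx)$ is bounded, and by coercivity along those where $|\bD_j(\xx)|\to\infty$. The right side integrates to $\En(\ww_0)$.
\end{remark}

\end{document}
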